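\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}

\title{The number of rounds needed to find maxmin allocations\\ in cooperative and competitive fair division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A referee dividing a cake among $n$ players proposes a partition that maximizes a weighted sum of utilities, hears what each player's share is worth to her, and tries again with new weights. We determine, up to a factor $\log n$, how many rounds are needed to find the maxmin value within a small error $\eps$: order $n\log(1/\eps)$ rounds suffice, and every procedure, even a randomized one, needs order $n\log(1/\eps)/\log n$. Almost as many are needed to assemble any division that is roughly proportional and $\eps$-efficient. For the Shapley value of the associated coalitional game, the number of rounds at high precision is $2^n\log(1/\eps)$, up to a factor $n$.
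\end{abstract}

\section{Introduction}

An efficient division of a cake is easy to describe. Each player receives a weight, and every crumb goes to the player whose weighted density is the highest there. Dubins and Spanier \cite{ds61} studied these maxsum partitions together with the maxmin partitions, which make the least fortunate player as well off as possible. The first kind gives access to the second. Elton et al.\ \cite{ehk86} and Legut \cite{l88} bounded the maxmin value by means of one maxsum partition, and Dall'Aglio \cite{d01} expressed that value as the minimum of a convex function of the weights.

Dall'Aglio and Di Luca \cite{dd11} turned these facts into two subgradient algorithms, and later sharpened the bounds by combining several maxsum partitions \cite{dd13}. They read their algorithms as a dialogue, in which a referee proposes a maxsum partition, the players announce their utilities, and the referee revises the weights. By running the dialogue once for each coalition they also computed the Shapley value of the game of Dall'Aglio et al.\ \cite{dbt09}, where players may join forces before the division. They left the computational efficiency of the algorithms open. Here we ask the question for all such dialogues at once: how many rounds does the best possible referee need?

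The literature on cake-cutting queries does not answer it. With the usual cut and evaluation queries, no deterministic algorithm approximates the maxmin value within a factor smaller than the number $n$ of players (Aumann et al.\ \cite{adh12}), although the problem becomes tractable under monotone likelihood ratios (Barman and Rathi \cite{br20}). Weighted sums have been used as queries in other fields. Grigoriadis et al.\ \cite{gkpv01} solve maxmin resource sharing problems with $O(n(\eps^{-2}+\log n))$ of them. Klein and Young \cite{ky15} give lower bounds for packing and covering problems, in a range where fewer than $\sqrt n$ queries are at stake. Daskalakis et al.\ \cite{ddy16} study the approximation of a planar Pareto curve.

The closest result is the theorem of Nemirovski and Yudin \cite{ny83}, by which minimizing a general convex function of $n$ variables to high precision takes order $n\log(1/\eps)$ subgradients. Their lower bound does not apply to cakes. The convex function of a cake has a very special form: for instance, raising the weight of one player never raises the utility of another. The hard functions of \cite{ny83} are built by taking maxima, an operation that destroys this form. A referee who hears $n$ real numbers in each round might hope to use the special form to correct all the weights together.

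We show that this is impossible. When $\eps$ is below a fixed power of $1/n$, the number of rounds needed to find the maxmin value within $\eps$ lies between constant multiples of
\[
\frac{n\log(1/\eps)}{\log n}\qquad\text{and}\qquad n\log(1/\eps).
\]
The lower bound is our main result. It holds for randomized referees who hear exact utilities, and for piecewise linear densities between $1/2$ and $2$ that satisfy all the assumptions of \cite{dd11}. The maxmin criterion is not the source of the difficulty: nearly the same bound holds for reaching any mixture of the proposals that is $\eps$-efficient and gives every player half of her proportional share. In the cooperative case we show that, at high precision, running a separate dialogue for each coalition is optimal up to a factor $n$, even if only one player's Shapley value is wanted.

The idea of hiding the optimum in digits that must be found one after the other comes from \cite{ny83}; Braun et al.\ \cite{bgp17} give a version with random digits. Our contribution is a way to write such digits into additive preferences so that a round uncovers about one digit in all, rather than one for each player or one for each scale.

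Section 2 sets out the model, and Section 3 gives the upper bound. Section 4 builds the hard preferences and derives the lower bounds for competing players. Section 5 deals with the Shapley value, and Section 6 lists what remains open.

\section{The model and the referee's procedures}

Let $N=\{0,\dots,n-1\}$, $n\ge2$, be the set of players. Their preferences on the cake $C$ are probability measures $\mu_i$ with densities $f_i$. We always assume \emph{complete divisibility} (CD): the measures have no atoms. Two further assumptions of \cite{dd11} are \emph{mutual absolute continuity} (MAC), by which the measures have the same null sets, and \emph{relative disagreement} (RD), by which no ratio $f_i/f_j$, $i\ne j$, is constant on a set that both players value.

The \emph{partition range} $\mathcal P$ is the set of vectors $(\mu_i(A_i))_{i\in N}$, where $(A_i)_{i\in N}$ is a measurable partition of $C$. By the theorem of Dvoretzky et al.\ \cite{dww51}, $\mathcal P$ is compact and convex, and it contains the vector $(\int p_i\,d\mu_i)_{i\in N}$ for all measurable $p_i\ge0$ with $\sum_ip_i=1$. We may therefore argue with fractional shares.

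If the players form the coalitions $\Gamma=\{S_1,\dots,S_m\}$, with positive weights $w(S_j)$, the maxmin value is
\[
v(\Gamma,w)=\max_{u\in\mathcal P}\ \min_{j}\ \frac{1}{w(S_j)}\sum_{i\in S_j}u_i .
\]
The competitive value is $v=\max_{u\in\mathcal P}\min_iu_i\in[1/n,1]$. We consider the game of \cite{dbt09,dd11} with the weights $w_{\rm card}(S)=|S|$, namely
\[
\eta(S)=|S|\,v(\Gamma_S,w_{\rm card}),\qquad \eta(\emptyset)=0,
\]
where $\Gamma_S$ consists of $S$ and the remaining singletons. In particular $\eta(\{i\})=v$ for all $i$. The Shapley value of player $i$ is the expectation of $\eta(S\cup\{i\})-\eta(S)$, where $S$ is the set of her predecessors in a uniformly random order.

\subsection{Maxsum partitions}

Let $\alpha\in\R^N_+\setminus\{0\}$, and call $\alpha_if_i(x)$ the \emph{bid} of player $i$ at $x$. A \emph{maxsum partition} for $\alpha$ gives every point to a highest bidder. Its utility vector maximizes $\langle\alpha,u\rangle$ over $\mathcal P$, and the maximum is
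\[
g(\alpha)=\int_C\max_{i\in N}\alpha_if_i .
\]
The \emph{partition value vector} (PVV) $u^\alpha$ is the utility vector obtained when ties go to the smallest index. The minimax theorem gives (see \cite{d01,dd11})
\begin{equation}\label{dual}
\frac{\eta(S)}{|S|}=\min\Big\{\frac{g(\alpha)}{\sum_i\alpha_i}:\ \alpha\text{ constant on }S\Big\}.
\end{equation}
We will use the following consequence as an optimality test.
\begin{description}
\item[(OT)] If $\alpha$ is constant on $S$, and a maxsum partition for $\alpha$ gives utility $x$ to each player outside $S$ and total utility $|S|x$ to $S$, then $\eta(S)=|S|x$.
\end{description}

\subsection{Procedures}

\begin{defin}
A \emph{procedure with $T$ rounds} chooses weight vectors $\alpha^1,\dots,\alpha^T$ in turn, learns $u^{\alpha^t}$ exactly after choosing $\alpha^t$, and then returns an output. Each choice, and the output, is a measurable function of the earlier answers and of a random seed. The procedure \emph{succeeds} on a class of preferences if, for each member of the class, its output is correct with probability at least $2/3$.
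\end{defin}

Computation between rounds is free. Dialogues with coalitions are included. Indeed, for coefficients $a\in\R^m_+\setminus\{0\}$, give each member of $S_j$ the weight $\alpha_i=a_j/w(S_j)$. One round then yields the coalitional PVV $U^a$, with $U^a_j=\sum_{i\in S_j}u^\alpha_i/w(S_j)$, and the bound
\begin{equation}\label{ub}
v(\Gamma,w)\le \langle a,U^a\rangle\Big/\sum\nolimits_ja_j .
\end{equation}

A procedure may be asked for a number or for a division. As in \cite{dd11,dd13}, divisions are assembled from the partitions already examined.

\begin{defin}
A \emph{mixture} is a convex combination of the PVVs observed by the procedure. A vector $u\in\mathcal P$ is \emph{half-proportional} if $u_i\ge1/(2n)$ for all $i$. It is \emph{$\eps$-efficient} if no $u'\in\mathcal P$ has $u'_i>u_i+\eps$ for all $i$.
\end{defin}

\section{An upper bound for the number of rounds}

The upper bound comes from the centre of gravity method of Levin \cite{l65} and Newman \cite{n65}. We add a small truncation of the coefficients, which makes the error relative and the bound independent of $w$. We use Gr\"unbaum's inequality \cite{g60}: a half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

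Let $m\ge2$ and $0<\eps<1$. Start from the unit simplex $G_1=\Delta\subset\R^m$ and repeat the step in Table \ref{step}, stopping early if $G_{t+1}$ is empty. At the end let $ub$ be the least of the bounds \eqref{ub} that were observed. Let $lb$ be the largest value of $\min_j\bar U_j$ over the convex combinations $\bar U$ of the vectors $U^t$.

\begin{table}[h]
\caption{Round $t$ of the procedure.}\label{step}
\centering
\begin{tabular}{ll}
\toprule
centre & $y^t=$ centroid of $G_t$\\
coefficients & $a^t_j=\max\{y^t_j-\eps/m,\,0\}$\\
answer & $U^t=U^{a^t}$\\
truncation & $\hat U^t_j=U^t_j$ if $a^t_j>0$, and $\hat U^t_j=0$ otherwise\\
cut & $G_{t+1}=\{y\in G_t:\langle\hat U^t,y-y^t\rangle<0\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{upper}
After at most $T=\lceil3m\ln(10/\eps)\rceil$ rounds,
\[
(1-\eps)\,ub\le lb\le v(\Gamma,w)\le ub .
\]
\end{prop}

\begin{proof}
The last two inequalities follow from the convexity of $\mathcal P$ and from \eqref{ub}. Normalize volume so that $\Delta$ has volume 1. By Gr\"unbaum's inequality the set left at the end has volume at most $(1-1/e)^T\le(\eps/10)^m$.

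Let $B=\{q\in\Delta:q_j\le2/m\text{ for all }j\}$. A uniform point of $\Delta$ is obtained by normalizing $m$ independent standard exponential variables, and it lies in $B$ if all of them fall in $[1,2]$. Hence $B$ has volume at least $5^{-m}$.

Fix $\beta\in\Delta$. The set $(1-\frac\eps2)\beta+\frac\eps2B$ has volume greater than $(\eps/10)^m$, so one of its points, $y=(1-\frac\eps2)\beta+\frac\eps2q$, is removed in some round $t$. Then
\[
\langle U^t,\beta\rangle\ \ge\ \langle\hat U^t,y-\tfrac\eps2q\rangle\ \ge\ \langle\hat U^t,y^t-\tfrac\eps m\mathbf 1\rangle\ =\ \langle U^t,a^t\rangle\ \ge\ (1-\eps)\,ub ,
\]
since $\sum_ja^t_j\ge1-\eps$. By the minimax theorem, $lb=\min_{\beta\in\Delta}\max_t\langle U^t,\beta\rangle$, and the first inequality follows.
\end{proof}

In the competitive case $lb\ge(1-\eps)v\ge v-\eps$. The mixture that attains $lb$ is therefore $\eps$-efficient, and it is half-proportional if $\eps\le1/2$.

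\section{Lower bounds in the competitive case}

We now build preferences in which each player's density has a peak whose height is written in $L$ random digits. All the peaks lie on the same interval, and a player's next digit affects the answer only if she is almost the highest bidder there.

\subsection{Nested densities}

A \emph{nest} for the players $0,1,\dots,d$ lives on an interval $I_0$. It has parameters $L\ge2$, $\kappa\ge2$ and $0<\omega\le1$. Put
\[
\rho=\frac1{200^2(d+1)^2},\qquad r_\ell=\omega\,(\rho/\kappa)^\ell .
\]
Choose intervals $I_0\supset I_1\supset\dots\supset I_L$ such that $I_{\ell-1}\setminus I_\ell$ is the disjoint union of $d$ intervals $E_{\ell,1},\dots,E_{\ell,d}$, each of length $|I_\ell|/\kappa$. Thus $|I_\ell|=(1+d/\kappa)^{-\ell}|I_0|$. We call $I_L$ the \emph{core}.

The \emph{digits} $\xi_{i,\ell}$, for $1\le i\le d$ and $1\le\ell\le L$, are independent and uniform on $[1,2]$. For player 0 we set $\xi_{0,\ell}=0$. Define on $I_0$
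\[
\varphi_i=1+\sum_{\ell=1}^L\xi_{i,\ell}\,r_\ell\,\big(\mathbf 1_{I_\ell}-\kappa\mathbf 1_{E_{\ell,i}}\big)\quad(i\ge1),\qquad \varphi_0=1,
\]
and let $z_{i,\ell}=1+\sum_{k=1}^{\ell}\xi_{i,k}r_k$. Each digit raises the density on $I_\ell$ and compensates with a dip on $E_{\ell,i}$. It is essential that different players have their dips in different places. We have
\begin{equation}\label{values}
\varphi_i=\begin{cases}
z_{i,\ell-1}&\text{on }E_{\ell,k},\ k\ne i,\\
z_{i,\ell}-(\kappa+1)\xi_{i,\ell}r_\ell&\text{on }E_{\ell,i},\\
z_{i,L}&\text{on }I_L .
\end{cases}
\end{equation}
In particular $\varphi_i$ attains its maximum on the core.

To obtain (RD) we tilt these step functions. Let $\zeta$ rise linearly from $-1$ to $1$ on the core and on each $E_{\ell,k}$, and put
\begin{equation}\label{tilt}
f_i=\varphi_i\,(1+\sigma i\zeta/d),\qquad 0\le\sigma\le\rho r_L/2 .
\end{equation}
The tilt preserves the integral over each of these intervals. If $\sigma>0$, it makes every ratio $f_i/f_j$, $i\ne j$, strictly monotone on each of them.

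On $I_\ell$, the terms of $\varphi_i$ of level above $\ell$ have integral zero. Their positive parts add up to at most $4r_{\ell+1}\le2\rho r_\ell$, and their negative parts to at most $2\kappa r_{\ell+1}=2\rho r_\ell$. Also $|f_i-\varphi_i|\le\rho r_L$. Hence, for $0\le\ell\le L$,
\begin{equation}\label{flat}
\int_{I_\ell}f_i=z_{i,\ell}|I_\ell|,\qquad |f_i-z_{i,\ell}|\le3\rho r_\ell\ \text{ on }I_\ell .
\end{equation}

\subsection{What a round discloses}

We describe a tournament that tells the referee at least as much as a PVV does, and is easier to analyse. Scale the weights so that $\max_{0\le i\le d}\alpha_i=1$. Starting from $W_{-1}=\{0,\dots,d\}$, stage $\ell=0,1,\dots$ computes
\[
\beta_\ell=\max_{i\in W_{\ell-1}}\alpha_iz_{i,\ell},\qquad
W_\ell=\{i\in W_{\ell-1}:\ \alpha_iz_{i,\ell}\ge\beta_\ell-7\rho r_\ell\}.
\]
The tournament ends at the first stage $\ell^*$ with $|W_{\ell^*}|=1$ or $\ell^*=L$. Its \emph{record} consists of the sets $W_0,\dots,W_{\ell^*}$ and of the digits $\xi_{i,\ell}$ with $1\le\ell\le\ell^*$ and $i\in W_\ell\setminus\{0\}$. We say that these digits are \emph{disclosed}. Stage 0 involves no digits, and every member of $W_0$ has $\alpha_i\ge7/8$.

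\begin{prop}\label{record}
The weights and the record determine the utility that each player draws from $I_0$.
\end{prop}

\begin{proof}
Let $i\in W_{\ell-1}\setminus W_\ell$, and let $j$ attain $\beta_\ell$. By \eqref{flat},
\[
\alpha_if_i<\beta_\ell-4\rho r_\ell<\beta_\ell-3\rho r_\ell\le\alpha_jf_j\qquad\text{on }I_\ell .
\]
By induction, only members of $W_\ell$ receive any part of $I_\ell$. If $\ell\ge1$ and $i\ne0$, player $i$ also loses her own dip. Indeed $\alpha_i(\kappa+1)\xi_{i,\ell}\ge2\ge\alpha_j\xi_{j,\ell}$, so \eqref{values} gives
\[
\alpha_if_i<\beta_\ell-2r_\ell-6\rho r_\ell<\beta_\ell-2r_\ell-\rho r_\ell\le\alpha_jf_j\qquad\text{on }E_{\ell,i}.
\]

Now $I_0$ is the union of $I_{\ell^*}$ and of the intervals $E_{\ell,k}$ with $\ell\le\ell^*$. The possible winners on $E_{\ell,k}$ are the members of $W_{\ell-1}\setminus\{k\}$, together with $k$ if $k\in W_\ell$. By \eqref{values}, their densities on that interval involve only disclosed digits. The same is true on $I_{\ell^*}$ if $\ell^*=L$. Otherwise the only member $i$ of $W_{\ell^*}$ takes the whole of $I_{\ell^*}$, which by \eqref{flat} is worth $z_{i,\ell^*}|I_{\ell^*}|$ to her.
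\end{proof}

With Section 5 in mind, we count the disclosed digits for several nests at once.

\begin{prop}\label{count}
Suppose the preferences are determined by the digits of $J$ independent nests with the same $d$, $L$, $\kappa$ and $\omega$. Suppose also that each $u^\alpha$ is determined by $\alpha$ and the record of a single tournament, whose nest and weights depend only on $\alpha$. For every procedure with $T$ rounds the following hold, with probabilities taken over the digits and the seed.
\begin{enumerate}
\item[(i)] The expected number of disclosed digits is at most $2T+JdL/50$.
\item[(ii)] If $T\le JdL/10$, all the digits of level $L-1$ are disclosed with probability at most $0.44$.
\item[(iii)] Let $F$ be a measurable function of the digits that changes by at least $D|\xi-\xi'|$, with $D>0$, whenever a single digit of level $L$ changes from $\xi$ to $\xi'$. If $T\le JdL/10$, the output lies within $D/10$ of $F$ with probability at most $0.64$.
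\end{enumerate}
\end{prop}

\begin{proof}
Fix the seed. The choices and the output of the procedure are then functions of the earlier records, which we reveal one stage at a time.

In each nest, the disclosed digits of a player form an initial segment of her sequence. We claim that, given the history, the undisclosed digits are independent, the first one of each sequence is uniform on an interval $[1,h]$ determined by the history, and the later ones are uniform on $[1,2]$. To see this, consider stage $\ell$ of a tournament. The members of $W_{\ell-1}$ have their first $\ell-1$ digits disclosed. The outcome of the stage fixes the $\ell$-th digits of the members of $W_\ell$, and hence $\beta_\ell$. Beyond this, it says exactly that $\alpha_iz_{i,\ell}<\beta_\ell-7\rho r_\ell$ for $i\in W_{\ell-1}\setminus W_\ell$. Each of these conditions either concerns known numbers or is an upper bound on the first undisclosed digit of a sequence. The claim follows by induction.

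Say that player $i\ne0$ is \emph{exposed} at stage $\ell\ge1$ if $i\in W_{\ell-1}$ and $\xi_{i,\ell}$ is still undisclosed. An exposure either discloses the digit or eliminates the player from the current tournament. There are therefore at most $JdL+dT$ exposures.

Let $\theta=1/(50(d+1))$, so that $\theta^2=16\rho$. We divide the disclosures of new digits into three kinds.
\begin{itemize}
\item Those with $|W_\ell|=1$ end the tournament. There are at most $T$ of them.
\item Those with $h\le1+\theta$ concern a digit that is at most $1+\theta$. The expected number of such digits is $\theta JdL$.
\item In the remaining ones $|W_\ell|\ge2$, so $\alpha_iz_{i,\ell}$ lies within $7\rho r_\ell$ of $\max_{j\in W_{\ell-1}\setminus\{i\}}\alpha_jz_{j,\ell}$. Given the history and the other players' digits, this confines $\xi_{i,\ell}$ to an interval of length $14\rho/\alpha_i\le\theta^2$. Since $h>1+\theta$, an exposure leads to such a disclosure with conditional probability at most $\theta$.
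\end{itemize}
The expected total is at most $T+\theta JdL+\theta(JdL+dT)$, which proves (i).

If $T\le JdL/10$, the bound in (i) is at most $0.22\,JdL$. Disclosing all the digits of level $L-1$ means disclosing at least $Jd(L-1)\ge JdL/2$ digits, so (ii) follows from Markov's inequality.

Finally, take a complete history in which some $\xi_{i,L-1}$ is undisclosed. Given this history and all the other digits, $\xi_{i,L}$ is uniform on $[1,2]$ and the output is fixed. The values of $\xi_{i,L}$ for which the output is within $D/10$ of $F$ form a set of diameter at most $1/5$. Together with (ii), this proves (iii).
\end{proof}

\subsection{The maxmin value}

Let $\mathcal C_n$ be the class of profiles of $n$ piecewise linear densities on $[0,1]$ that take values in $[1/2,2]$ and satisfy (RD). They satisfy (CD) and (MAC) as well. To prove the main result we surround a nest with private pieces, chosen so that the maxmin partition must share the core among all the players.

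\begin{teo}\label{main}
Let $n\ge2$ and $0<\eps\le(50n)^{-12}$. A procedure that succeeds on $\mathcal C_n$ in finding $v$ within $\eps$ has
\[
T\ \ge\ \frac{(n-1)\ln(1/\eps)}{60\ln(50n)} .
\]
\end{teo}

\begin{proof}
Let $x=\ln(1/\eps)/(3\ln(50n))\ge4$ and $L=\lfloor x\rfloor-1$. Then $L\ge x/2$ and $\eps\le(50n)^{-3(L+1)}$. Take one nest with $d=n-1$, $\kappa=2$, $\omega=1$ and $|I_0|=1/(4n)$. Divide the rest of $[0,1]$ into intervals $P_0,\dots,P_d$ with
\[
|P_i|=p:=\frac{1-|I_L|}{d+3/2}\quad(i\ge1),\qquad |P_0|=\tfrac32p+|I_L|-|I_0|>0 .
\]
Extend $\varphi_0$ by the value 1. For $i\ge1$, extend $\varphi_i$ by $3/2$ on $P_i$ and by
\[
c=1-\frac{p/2}{1-|I_0|-p}
\]
on the other intervals $P_j$. Every $\varphi_i$ has integral 1, and $0.57<c<1$ because $p\le2/5$ and $|I_0|\le1/8$. Apply the tilt \eqref{tilt} on the intervals $P_j$ too, with $0<\sigma\le\min\{\eps,\rho r_L/2\}$. The resulting profile belongs to $\mathcal C_n$. Outside $I_0$ it does not depend on the digits, so by Proposition \ref{record} we may apply Proposition \ref{count} with $J=1$.

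Let $F$ be the maxmin value for the densities $\varphi_i$. The tilt changes the utility of any piece by at most $\sigma$, so $|v-F|\le\eps$. To compute $F$, take $\alpha_i=1/z_{i,L}$. Each $i\ge1$ is the highest bidder on $P_i$, and player 0 is a highest bidder on $P_0\cup(I_0\setminus I_L)$. These pieces are worth $\frac32p$ to their owners. On the core all bids are equal, and we share it in proportion to the numbers $1/z_{i,L}$. All the utilities are then equal, and (OT) gives
\[
F=\tfrac32p+|I_L|\Big(\sum_{j\in N}z_{j,L}^{-1}\Big)^{-1}.
\]
We have $1\le z_{j,L}\le\sqrt2$, $|I_L|\ge n^{-L}/(4n)$ and $r_L=(80000\,n^2)^{-L}$. Hence, for $i\ge1$,
\[
\frac{\partial F}{\partial\xi_{i,L}}\ \ge\ \frac{|I_L|\,r_L}{2n^2}\ \ge\ \frac{(80000\,n^3)^{-L}}{8n^3}\ \ge\ 20\eps .
\]
A successful procedure finds $F$ within $2\eps$ with probability at least $2/3>0.64$. By Proposition \ref{count}(iii) with $D=20\eps$, it has $T>dL/10\ge dx/20$.
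\end{proof}

The inequalities in the proof of Proposition \ref{record} hold with a margin greater than $\rho r_L$. The record for $\alpha$ therefore determines $u^{\alpha'}$ for every $\alpha'$ with $\|\alpha'-\alpha\|_\infty\le\rho r_L/4$. So the theorem remains true if the referee is also told all the derivatives of $g$ that exist at $\alpha$, as Newton's method would require.

\subsection{Fair and efficient divisions}

One round gives an efficient division, and $n$ rounds give a proportional mixture: offer the whole cake to each player in turn. We now show that asking for both properties, even in weak forms, costs almost as much as finding the maxmin value. The result applies to every solution that is proportional and efficient, such as an efficient envy-free division or the maximizer of the Nash product.

\begin{teo}\label{fair}
Suppose that a procedure succeeds on $\mathcal C_n$ in returning a half-proportional and $\eps$-efficient mixture. Then $T\ge(n-1)/5$. Moreover, $T>(n-1)L/10$ for every integer $L\ge2$ with $0<\eps\le(24nL)^{-4(L+1)}$. In particular, for $\eps\le(48n)^{-12}$,
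\[
T=\Omega\Big(\frac{n\log(1/\eps)}{\log n+\log\log(1/\eps)}\Big).
\]
\end{teo}

\begin{proof}
Let the whole cake be a nest, with $I_0=[0,1]$, $d=n-1$, $\omega=1$, $\kappa=8n^2L$ and $0<\sigma\le\min\{\eps,\rho r_L/2\}$. The profile belongs to $\mathcal C_n$. This time the core is large:
\[
|I_L|\ge1-\frac{dL}\kappa\ge1-\frac1{8n},\qquad r_L=(320000\,n^4L)^{-L}\ge(24nL)^{-4L}.
\]
A mixture is the utility vector of fractional shares $p_j$, obtained by averaging the indicator functions of the pieces proposed to player $j$. If it is half-proportional, then $\int p_j\,dx\ge1/(4n)$, and so
\begin{equation}\label{share}
\int_{I_L}p_j\,dx\ge\frac1{8n}\qquad\text{for all }j\in N .
\end{equation}

Take first $L=2$. By \eqref{share}, each player $i\ge1$ has received part of the core in some round. Either she was the only member of $W_0$ in that round, or her first digit was disclosed. So, in case of success, $T$ plus the number of disclosed digits is at least $d$. Proposition \ref{count}(i) gives $\frac23d\le3T+d/25$, whence $T\ge d/5$.

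Now let $\eps\le(24nL)^{-4(L+1)}$. By Proposition \ref{count}(ii), it is enough to show that a half-proportional mixture is not $\eps$-efficient when some $\xi_{i,L-1}$ is undisclosed. In that case, in each round, either the tournament ended before stage $L-1$ or $i\notin W_{L-1}$. So player $i$ received all of $I_{L-1}$ or none of it, and $p_i$ equals a constant $\bar p$ on $I_{L-1}$.

We exhibit a trade, evaluated first with the densities $\varphi_j$. Player $i$ gives player 0 her share of $E_{L,i}$, which has Lebesgue mass $q=\bar p|I_L|/\kappa\le1/(8n)$. In return she receives mass $q$ of the core, which player 0 owns by \eqref{share}. Player 0 is indifferent. By \eqref{values} and \eqref{share}, player $i$ gains at least
\[
\kappa qr_L=\bar p|I_L|r_L\ge\frac{r_L}{8n}.
\]
She then hands mass $r_L/(32n^2)$ of the core to each other player, which costs her at most $r_L/(16n)$. Everybody has now gained at least $r_L/(32n^2)>3\eps$. Passing to the densities $f_j$ changes each gain by at most $2\sigma\le2\eps$, so the mixture is not $\eps$-efficient.

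For the last statement take the largest admissible $L$. It satisfies $L\le\ln(1/\eps)$ and $4(L+2)\ln(24n(L+1))>\ln(1/\eps)$.
\end{proof}

Together with Proposition \ref{upper}, this shows that for each fixed $\eps\le1/2$ the task takes $\Theta(n)$ rounds. Mixing is indispensable here. The second algorithm of \cite{dd11} stops only when a single PVV is nearly equitable, and no rule for updating the weights can bound the wait.

\begin{cor}
Let $n\ge2$. There is no $T$ for which a procedure with $T$ rounds succeeds on $\mathcal C_n$ in observing a PVV $u$ with $\max_iu_i-\min_iu_i\le1/(2n)$.
\end{cor}

\begin{proof}
A PVV $u$ is $\eps$-efficient for every $\eps>0$. Since $\mathcal P$ contains the unit simplex, this forces $\sum_iu_i\ge1$. A PVV as in the statement is therefore half-proportional, and Theorem \ref{fair} applies for every $L$.
\end{proof}

\section{The Shapley value of the coalitional game}

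Applying Proposition \ref{upper} to every coalition, with precision $\eps/n$, gives the whole game and its Shapley value within $\eps$ in $O(n2^n\log(n/\eps))$ rounds. All the coalitions divide the same cake, so one could hope that the rounds spent on some of them would serve for the others. We show that at high precision this saves at most a factor of order $n$. The preferences in this section are piecewise constant, and we do not impose (MAC) or (RD).

\begin{teo}\label{shapley}
Let $n\ge4$, $1\le k\le n-2$ and $L\ge2$ be integers, and let $\eps\le n^{-5}\,2^{-3k-20(L+1)}$. A procedure that succeeds on piecewise constant densities in finding the Shapley value of player $1$ within $\eps$ has
\[
T>(2^k-1)L/10 .
\]
In particular, there is a constant $c_0$ such that $T=\Omega(2^n\log(1/\eps))$ whenever $\eps\le2^{-c_0n}$.
\end{teo}

\begin{proof}
We place $2^k-1$ nests between players 0 and 1, so that different coalitions move the maxmin cut to the cores of different nests.

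\emph{The preferences.} Put $K=2^k$ and $\delta=2^{-L}/(32n^2K)$. Let $\gamma_i=4+2^{1-i}$ for $2\le i\le k+1$, and $\gamma_i=4$ for the other players. Define
\[
a_b=\sum_{i\ne1}\gamma_i-\frac bK\quad(1\le b\le K),\qquad s_b=\frac12+\frac b{4K}\quad(0\le b<K),
\]
so that $4n-5\le a_b\le4n-3$. Starting from $(X_0,Y_0)=(0,0)$, let $(X_{b+1},Y_{b+1})$ be the point where the line through $(X_b,Y_b)$ with slope $s_b$ meets the line $a_{b+1}X+4Y=1-\delta$. Then $X_1=(1-\delta)/(a_1+2)\ge1/(8n)$, and
\begin{equation}\label{edges}
X_{b+1}-X_b=\frac{X_b}{K(a_{b+1}+4s_b)}\ge\frac1{32n^2K}\quad(1\le b<K),\qquad Y_K\le X_K\le\frac1{4n-5}.
\end{equation}

The cake consists of disjoint intervals $Q$, $P_0,\dots,P_{n-1}$ and $Z_0,\dots,Z_{K-1}$, where $|Z_b|=Y_{b+1}-Y_b$. Each $Z_b$ with $b\ge1$ carries an independent nest with $d=1$, $\kappa=2$, $\omega=1/K$ and $\sigma=0$. Write $\varphi^b$ for its function $\varphi_1$, and put $\varphi^0=1$. On $Z_b$ player 0 has density 1, player 1 has density $\varphi^b/s_b$, and the others have density 0. Thus $\mu_1(Z_b)=X_{b+1}-X_b$.

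On each of the remaining intervals the densities are constant, with
\[
\mu_i(Q)=1/\gamma_i,\qquad \mu_0(P_0)=\tfrac12-Y_K,\qquad\mu_i(P_i)=\tfrac12\quad(i\ne0).
\]
Each player has a mass between $0$ and $0.3$ left over. Player 2 places it on $P_3$, and the others place it on $P_2$. The weight vectors to which we apply (OT) will have $\alpha_i\in[4,4.5]$ for $i\ne1$ and $\alpha_1\le4$. For such weights each player $i$ is a highest bidder on $P_i$.

For arbitrary $\alpha$, the weights in the nest on $Z_b$ are proportional to $(\alpha_0,\alpha_1/s_b)$. The tournament goes beyond stage 0 only if the smaller of the two is at least $1-7\rho/K$ times the larger. Since $s_{b+1}/s_b\ge1+1/(3K)$, this happens for at most one $b$. If $\alpha_0=\alpha_1=0$, the answer does not depend on the digits. Hence Proposition \ref{count} applies with $J=K-1$.

\emph{Coalitions with player 1.} Let $1\in S$ and $|S|\ge2$. Take $\alpha_i=4$ on $S$ and $\alpha_i=\gamma_i$ elsewhere. Player 1 wins all the intervals $Z_b$. Players 0 and 1 and all the outsiders are highest bidders on $Q$. Put
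\[
x=\frac{1+4X_K-4Y_K}{\sum_i\alpha_i}\ge\frac1{4n+1},
\]
so that $|S|x\ge X_K$ by \eqref{edges}. Give the fraction $\gamma_ix$ of $Q$ to each outsider $i$, the fraction $4(|S|x-X_K)$ to player 1, and a further $4Y_K$ to player 0. These fractions add up to 1, and (OT) yields $\eta(S)=|S|(\frac12+x)$. This does not depend on the digits.

\emph{Coalitions that select a nest.} Let $1\le b<K$. Say that $S$ has \emph{type $b$} if $0\in S$, $1\notin S$ and $\sum_{i\in S}(\gamma_i-4)=b/K$. For a coalition without player 1, this prescribes exactly its intersection with $\{0,2,\dots,k+1\}$, and it implies $|S|\ge2$.

Let $z$ be the value of $\varphi^b$ on its core. Take $\alpha_1=4s_b/z$, $\alpha_i=4$ on $S$, and $\alpha_i=\gamma_i$ elsewhere, so that $\sum_{i\ne1}\alpha_i=a_b$. By \eqref{flat} and the spacing of the slopes, player 1 wins $Z_0,\dots,Z_{b-1}$, ties with player 0 on the core of $Z_b$, and loses the rest of these $K$ intervals. Give her a part of that core worth
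\[
t=\frac{\delta}{a_b+4s_b/z}
\]
to her. This is possible because, by \eqref{edges}, she values the core at no less than $(2/3)^L/(32n^2K)\ge\delta\ge t$. Put $x=X_b+t$. Give the fraction $\gamma_ix$ of $Q$ to each outsider $i\ne1$, and the fraction $4(|S|x+Y_b+s_bt/z)$ to player 0. The recipients are highest bidders on $Q$, and the fractions add up to
\[
a_bX_b+4Y_b+t\,(a_b+4s_b/z)=1 .
\]
By (OT), $\eta(S)=|S|(\frac12+X_b+t)$. If $\xi$ is the last digit of the nest on $Z_b$, then $\partial z/\partial\xi=r_L=320000^{-L}/K$. Since $4s_b/z^2\ge1$ and $a_b+4s_b/z\le4n$,
\begin{equation}\label{slope}
\frac{\partial\eta(S)}{\partial\xi}\ge\frac{\delta\,r_L}{16n^2}\qquad\text{for $S$ of type }b .
\end{equation}

\emph{The Shapley value.} Every $\eta(S)$ is nondecreasing in the last digit $\xi$ of each nest. Indeed, on the interval $I_{L-1}$ of that nest, the density of player 1 is a constant plus $\xi$ times a function of mean zero, and all the other densities are constant. So $g(\alpha)$ is a convex function of $\xi$, which by Jensen's inequality is minimal at $\xi=0$. It is therefore nondecreasing on $[1,2]$, and \eqref{dual} gives the assertion.

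Let $S$ be the random set of predecessors of player 1. The events $|S|=0$ and $|S|=1$ both have probability $1/n$, so the values of the singletons cancel in her Shapley value. The terms $\eta(S\cup\{1\})$ with $S\ne\emptyset$ do not depend on the digits. Her Shapley value is thus
\[
F=\text{constant}-\mathbb E\big[\eta(S)\,\mathbf 1_{\{|S|\ge2\}}\big].
\]
Each type has probability at least $1/((k+2)2^{k+1})\ge1/(2nK)$. By monotonicity and \eqref{slope}, $F$ decreases in every last digit at a rate of at least
\[
\frac{\delta\,r_L}{32n^3K}\ \ge\ \frac{2^{-20L}}{1024\,n^5K^3}\ \ge\ 10\eps .
\]
Proposition \ref{count}(iii) gives $T>(K-1)L/10$. For the last statement take $k=n-2$ and the largest admissible $L$.
\end{proof}

Taking $L=2$ instead, we find that order $\min\{2^n,(n^5\eps)^{-1/3}\}$ rounds are needed as soon as $\eps\le2^{-63}n^{-5}$. Each single value $\eta(S)$ can be found in a number of rounds polynomial in $n$ and $\log(1/\eps)$, but the Shapley value cannot.

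\section{Concluding remarks}

Each further halving of the error in the maxmin value costs the referee about $n$ rounds, up to a logarithmic factor, although every player speaks in every round. In this respect additive preferences are nearly as hard as arbitrary convex sets of utilities. Nearly the same price is paid by any rule that combines fairness with efficiency, and the Shapley value multiplies it by almost the number of coalitions.

We leave three questions open.
\begin{itemize}
\item Proposition \ref{upper} and Theorem \ref{main} differ by a factor $\log n$, which we have not been able to remove. The name of the winner of a tournament may already carry $\log n$ bits, so it may be the upper bound that can be improved.
\item Our lower bounds use the fact that each player evaluates only her own piece, as in \cite{dd11}. They do not cover dialogues in which every player evaluates every piece, or in which the proposals need not be maxsum partitions.
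\item Theorem \ref{shapley} concerns the weights $w_{\rm card}$. We have not treated the second weight system of \cite{dbt09,dd11}, which itself depends on the competitive maxmin partition.
\end{itemize}

\end{document}
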